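# Two-Way Constrained Clustering: A Sharp Unique-Games Threshold in Terms of Conductance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-way constrained clustering asks for a cut that minimizes the ratio of must-link to cannot-link weight. If the must-link graph has conductance at least $h$, the generalized Cheeger inequality of Cucuringu, Koutis, Chawla, Miller and Peng gives approximation ratio $O(1/h)$. We determine how far this can be improved. Assuming the Unique Games Conjecture and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, for every fixed $h\in(0,1)$ the best ratio with which a cut can be found in randomized polynomial time is $2\sqrt2/(\pi\sqrt h)$, up to an *additive* error of at most 3. One regularized generalized eigenvector achieves $3/\sqrt h$ in nearly-linear time, while the unregularized eigenvector can lose a factor $1/(2h)$.

## 1 Introduction

Constrained clustering combines two kinds of information about a set of points: a graph $G$ of pairs that should stay together, and a graph $H$ of pairs that should be separated. Cucuringu et al. [CKC+16] score a cut by its weight in $G$ divided by its weight in $H$, and they look for good cuts through the eigenvalue problem $L_Gx=\lambda L_Hx$.

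Their 2-way guarantee depends on neither $H$ nor the number of points. If $G$ has conductance at least $h$, a sweep over one eigenvector is within a factor $O(1/h)$ of optimal. We ask for the best guarantee of this kind, allowing any polynomial-time algorithm that returns a cut.

The answer is governed by the constant
$$\kappa=\frac{2\sqrt2}{\pi}=0.9003\ldots$$

| Method | Ratio at conductance $h$ | Where |
|---|---|---|
| Sweep for $L_Gx=\lambda L_Hx$ | $O(1/h)$ | [CKC+16] |
| The same sweep, worst case | at least $1/(2h)$ | Theorem 7.1 |
| Sweep for $(L_G+hD)x=\lambda L_Hx$, nearly-linear time | at most $3/\sqrt h$ | Theorem 5.1 |
| Semidefinite programming | at most $\kappa/\sqrt h+3$ | Theorem 5.3 |
| Any polynomial-time algorithm, if Unique Games is hard | at least $\kappa/\sqrt h-1/2$ | Theorem 6.1 |

Our main result is the last row. It also holds for the $k$-way objective of [CKC+16], for every fixed $k$. The algorithms show that it is sharp for $k=2$. Thus the original guarantee can be improved quadratically without leaving the generalized spectral framework, and under the stated assumptions only a small constant factor remains to be gained outside it.

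## 2 Problem definition

An instance consists of two graphs on a vertex set $V$, with positive rational weights.

**1.** The *must-link graph* $G$ is connected. Its degrees are $d_v$, its diagonal degree matrix is $D$, and $vol(S)=\sum_{v\in S}d_v$.

**2.** The *cannot-link graph* $H$ has at least one edge. Its degrees are $d^H_v$.

Their Laplacians are $L_G$ and $L_H$. A *cut* is a nonempty proper subset $S\subset V$, and $cut_G(S)$ is the weight of the edges of $G$ with exactly one endpoint in $S$. Put
$$\phi(S)=\frac{cut_G(S)}{cut_H(S)},\qquad \phi(G,H)=\min_S\phi(S),\qquad h(G)=\min_S\frac{cut_G(S)}{\min\{vol(S),vol(\bar S)\}},$$
where a zero denominator gives $\infty$.

An ***$r$-approximation at conductance $h$*** is an algorithm that, on every instance with $h(G)\ge h$, returns a cut with $\phi(S)\le r\,\phi(G,H)$. A randomized algorithm must succeed with probability $2/3$; repeating it and keeping the best cut raises this probability.

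The $k$-way problem asks for disjoint nonempty clusters $C_1,\dots,C_k$ minimizing $\max_i\phi(C_i)$. Our lower bound holds whether or not the clusters must cover $V$.

The inequality in [CKC+16] is stated in terms of $\phi(G,K)$, where the *demand graph* $K$ has weights $d_ud_v/vol(V)$. The two parameters satisfy $h(G)\le\phi(G,K)\le2h(G)$.

## 3 Re-thinking conductance

In [CKC+16] conductance appears in the analysis but plays no part in the relaxation. Our algorithms put it there, using one observation:

<p align="center"><i>A lower bound on conductance is an upper bound on the volume of the optimal cut.</i></p>

Indeed, if $h(G)\ge h$ and $T$ is the side of an optimal cut with smaller volume, then
$$h\cdot vol(T)\le cut_G(T).\tag{1}$$
Since $cut_H(T)\le\sum_{v\in T}d_v^H$, this already shows that the best single vertex is a $(1/h)$-approximation. Writing (1) into a relaxation will give $O(1/\sqrt h)$.

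A sharp lower bound therefore needs hard instances in which (1) is nearly an equality. The hidden cut must have conductance barely above $h$, and no cut may have less. Two natural routes run into trouble. We cannot simply inherit expansion from a unique game, because nearly satisfiable unique games on expanders are easy [AKK+08]. We can force expansion by adding a multiple of $K$ to a hard instance, but the hidden cut pays for the new edges and a constant factor is lost.

**Our approach.** We certify conductance by the classical flow argument. Throughout the paper, $h\in(0,1)$ and
$$q=\frac{1-h}{1+h}.$$

**Lemma 3.1.** *Suppose the edges of $G$ can be oriented so that, at every vertex $v$ other than a root $o$, the incoming and outgoing weights satisfy $in(v)\le q\cdot out(v)$. Then $h(G)\ge h$.*

**Proof.** The condition says that $out(v)-in(v)\ge h\,d_v$. If $S$ is the side of a cut that avoids $o$, then $cut_G(S)\ge\sum_{v\in S}(out(v)-in(v))\ge h\cdot vol(S)$. ∎

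The first inequality in this proof is tight when no edge enters $S$. We stack long codes with geometrically decreasing biases, and join consecutive levels by noise that only *deletes* elements. Such noise can leave a dictator cut but cannot enter it. The same edges then create the hardness and certify the conductance.

## 4 Related Work

Minimizing $\phi(S)$ is the non-uniform sparsest cut problem. We review only the work closest to ours.

The generalized Cheeger inequality appears in [KMP14, CKC+16]. To our knowledge, its $O(1/h)$ was the best ratio for arbitrary $H$ that depends on conductance alone. For $H=K$, the ordinary Cheeger inequality gives $O(1/\sqrt h)$. Other guarantees depend on the number of vertices [ALN08, CNR25], on higher generalized eigenvalues [GS13], or on spectral properties of both graphs [FS25].

The Unique Games Conjecture [Kho02] rules out every constant ratio on general instances [CKK+06, KV15]. Trevisan [Tre13] deduced that it also rules out a Cheeger-type guarantee in terms of the normalized optimum. This is compatible with our algorithms, whose parameter is $h(G)$. For conductance itself, square-root hardness is known under the Small-Set Expansion Hypothesis [RST12]. A proof of the Unique Games Conjecture was recently announced [OAI26]. We keep the conjecture as an explicit hypothesis, which that result would remove.

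Several of our tools are borrowed. The two-query test and its decoding follow [KKMO07], and the analysis uses the Majority Is Stablest theorem [MOO10]. Biased long codes appear in [DS05, Aus07]. Calling a sparsest cut algorithm repeatedly while deleting separated demands follows [CKK+06, KV15]. The new ingredient is the stack of codes whose hidden cut nearly meets the flow certificate.

On the algorithmic side, regularization is familiar in unconstrained spectral clustering [ZR18]. Our rounding combines a random hyperplane [GW95] with a threshold on squared length, as in the orthogonal separators of [CMM06].

## 5 Algorithms and their derivation

Both algorithms receive $h$ as a parameter. In this section $h(G)\ge h$, and $T$ is an optimal cut satisfying (1).

### 5.1 Spectral relaxation

A *sweep* over a vector $x$ sorts the vertices by their coordinates and returns the best proper nonempty prefix.

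**Theorem 5.1.** *For any $x$ with $x^TL_Hx>0$, a sweep over $x$ returns a cut with*
$$\phi(S)\le\sqrt{\frac2h}\cdot\frac{x^T(L_G+hD)x}{x^TL_Hx}.$$
*The minimum of the quotient on the right is at most $2\phi(G,H)$. This gives a randomized $(3/\sqrt h)$-approximation at conductance $h$ in nearly-linear time.*

**Proof.** We adapt the sweep argument of [KMP14]. The numbers $y_u=x_u|x_u|$ are ordered like the $x_u$. Considering equal and opposite signs separately gives
$$\tfrac12(x_u-x_v)^2\le|y_u-y_v|\le|x_u-x_v|\,(|x_u|+|x_v|).$$
Integrating over thresholds for $y$ and applying Cauchy–Schwarz, we get
$$\phi(S)\le\frac{\sum_{uv}w_G(u,v)|y_u-y_v|}{\sum_{uv}w_H(u,v)|y_u-y_v|}\le\frac{2\sqrt{2\,(x^TL_Gx)(x^TDx)}}{x^TL_Hx}.$$
The first claim follows from $2\sqrt{ab}\le(a+hb)/\sqrt h$. For the second, take the indicator vector of $T$ and use (1).

The matrix $L_G+hD$ is diagonally dominant. Power iteration with a fast solver therefore finds, in nearly-linear time, a vector whose quotient is within a factor $1.05$ of the minimum ([ST14]; see [KMP14, Section 4]). Finally, $1.05\cdot2\sqrt2<3$. ∎

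Minimizing $x^TDx$ over constant shifts of $x$ gives $x^TL_Kx$. So this is the relaxation of [CKC+16] for the pair $(G+hK,H)$. If $h(G)$ is unknown, trying $h=1/2,1/4,\dots$ loses at most a further $\sqrt2$ in the ratio.

### 5.2 Semidefinite relaxation

To reach the constant $\kappa$ we assign a vector $x_v$ to each vertex. Write
$$\ell_v=\|x_v\|^2,\qquad M=\sum_vd_v\ell_v,\qquad \mathcal E_G=\sum_{uv}w_G(u,v)\|x_u-x_v\|^2,$$
and define $\mathcal E_H$ likewise. The program is
$$\begin{aligned}\text{minimize}\quad&Z=\Big(2.2+\frac{\kappa}{2\sqrt h}\Big)\mathcal E_G+\frac{\kappa\sqrt h}{2}\,M\\ \text{subject to}\quad&\mathcal E_H\ge1,\qquad 0\le\langle x_u,x_v\rangle\le\ell_u\quad\text{for all }u,v.\end{aligned}\tag{2}$$
The indicator of $T$, divided by $\sqrt{cut_H(T)}$, is feasible. It has $\mathcal E_G=\phi(G,H)$ and, by (1), $M\le\phi(G,H)/h$. The optimum of (2) is therefore at most $(\kappa/\sqrt h+2.2)\,\phi(G,H)$.

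### 5.3 The embedding

For a standard Gaussian vector $g$ and $t>0$, let
$$S_{t,g}=\{v:\ \ell_v\ge t,\ \langle g,x_v\rangle>0\},\qquad Y_G(g)=4\int_0^\infty cut_G(S_{t,g})\,dt,$$
and define $Y_H(g)$ likewise.

**Lemma 5.2.** *Every feasible solution of (2) satisfies $\mathbb E\,Y_H\ge1$ and $\mathbb E\,Y_G\le Z$.*

**Proof.** Fix $u,v$. Let $m_{uv}=\min\{\ell_u,\ell_v\}$, and let $\theta\in[0,\pi/2]$ be the angle between $x_u$ and $x_v$, taken to be $0$ if either vector vanishes. The pair is separated with probability $\theta/\pi$ when $t\le m_{uv}$, and with probability $1/2$ when $t$ lies between $\ell_u$ and $\ell_v$. Its contribution per unit weight to either expectation is thus
$$\delta_{uv}=2|\ell_u-\ell_v|+\frac4\pi m_{uv}\theta.$$
On $[0,\pi/2]$ we have $\cos\theta\ge0$ and $1-\cos\theta\le2\theta/\pi$. Hence
$$\|x_u-x_v\|^2\le|\ell_u-\ell_v|+2m_{uv}(1-\cos\theta)\le\delta_{uv},$$
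which proves $\mathbb E\,Y_H\ge\mathcal E_H\ge1$.

For the other bound, the constraint $\langle x_u,x_v\rangle\le m_{uv}$ gives $|\ell_u-\ell_v|\le\|x_u-x_v\|^2$. Put $s=2\sin(\theta/2)\in[0,\sqrt2]$. Then
$$\|x_u-x_v\|^2=(\sqrt{\ell_u}-\sqrt{\ell_v})^2+\sqrt{\ell_u\ell_v}\,s^2\ge m_{uv}s^2.$$
The power series of $\arcsin$ shows that $(\theta-s)/s^2$ increases with $s$. Its value at $\sqrt2$ is below $0.1$, so $\theta\le s+s^2/10$. Together these facts give
$$\delta_{uv}\le2.2\,\|x_u-x_v\|^2+\frac4\pi\sqrt{m_{uv}}\,\|x_u-x_v\|.$$
Since $\sum_{uv}w_G(u,v)m_{uv}\le M/2$, Cauchy–Schwarz yields
$$\mathbb E\,Y_G\le2.2\,\mathcal E_G+\kappa\sqrt{M\mathcal E_G}\le Z.\qquad∎$$

### 5.4 Partitioning

Let $\varepsilon=\sqrt h/10$. The algorithm finds a feasible solution of (2) whose value $Z$ is within a factor $1+\varepsilon$ of optimal, and draws $\lceil200/h\rceil$ Gaussian vectors. It returns the best cut among all single vertices and all the sets $S_{t,g}$. Each $g$ gives at most $|V|$ nonempty sets.

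**Theorem 5.3.** *This is a randomized $(\kappa/\sqrt h+3)$-approximation at conductance $h$. Its running time is polynomial in the input size and $1/h$.*

**Proof.** We show that the output has $\phi(S)\le(1+\varepsilon)Z$ with probability at least $2/3$. This suffices, because
$$(1+\varepsilon)^2\Big(\frac{\kappa}{\sqrt h}+2.2\Big)\le\frac{\kappa}{\sqrt h}+3.$$
If some vertex has $\phi(\{v\})\le Z$, we are done. Otherwise $d_v^H\le d_v/Z$ for all $v$, and so for every $g$,
$$Y_H(g)\le4\sum_vd_v^H\ell_v\le\frac{4M}{Z}\le\frac{8}{\kappa\sqrt h}\le\frac9{\sqrt h}.$$
The random variable $(1+\varepsilon)Y_H-Y_G/Z$ is then at most $10/\sqrt h$, and its mean is at least $\varepsilon$ by Lemma 5.2. It is therefore positive with probability at least $h/100$. When it is positive, some $t$ satisfies $cut_G(S_{t,g})<(1+\varepsilon)Z\cdot cut_H(S_{t,g})$. The probability that every draw fails is at most $e^{-2}$. ∎

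## 6 A matching lower bound

A *unique game* is a bipartite multigraph $(A,B,E)$ without isolated vertices, with a permutation $\pi_e$ of $[R]$ on each edge. A labeling $\sigma:A\cup B\to[R]$ satisfies $e=(a,b)$ if $\pi_e(\sigma(a))=\sigma(b)$. The *value* of the game is the largest fraction of edges that a labeling satisfies.

Let $\mathrm{UG}(\eta,R)$ be the problem of distinguishing value at least $1-\eta$ from value at most $\eta$. The Unique Games Conjecture says that for every $\eta\in(0,1/2)$ there is an $R$ for which this is NP-hard.

**Theorem 6.1.** *Fix $h\in(0,1)$ and*
$$r<r_0(h):=\frac{2}{\pi h}\arcsin\sqrt{\frac{2h}{1+h}}.$$
*Assume the Unique Games Conjecture. A polynomial-time $r$-approximation at conductance $h$ implies $\mathsf P=\mathsf{NP}$, and a randomized one implies $\mathsf{NP}\subseteq\mathsf{BPP}$. The same holds for the $k$-way problem, for every fixed $k\ge2$.*

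Section 9 contains the proof. Since $\arcsin z\ge z$, we have
$$r_0(h)\ge\frac{\kappa}{\sqrt{h(1+h)}}\ge\frac{\kappa}{\sqrt h}\Big(1-\frac h2\Big)\ge\frac\kappa{\sqrt h}-\frac12.$$
Combining this with Theorem 5.3 gives the threshold.

**Corollary 6.2.** *Assume the Unique Games Conjecture and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. For every fixed $h\in(0,1)$, the infimum of the 2-way ratios achievable at conductance $h$ in randomized polynomial time lies in $[\kappa/\sqrt h-1/2,\ \kappa/\sqrt h+3]$.*

## 7 An example

The improvement in Theorem 5.1 cannot be obtained by a better analysis of the original sweep.

**Theorem 7.1.** *For every $h\in(0,1)$ there is an instance with $h(G)\ge h$ on which every sweep over a minimizer of $x^TL_Gx/x^TL_Hx$ returns a cut with $\phi(S)\ge\phi(G,H)/(2h)$.*

**Proof.** Let $\beta=1/(2h)+1/4$. Since $1/(1-q)=1/(2h)+1/2$, we can choose $J\ge2$ with $\sum_{j=0}^{J-1}q^j>\beta$.

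The graph $G$ is a path $v_0,\dots,v_J$ with a leaf $z$ attached to $v_1$. The edge $zv_1$ has a small weight $\varepsilon$, the edge $v_0v_1$ has weight $1-\varepsilon$, and $v_jv_{j+1}$ has weight $q^{-j}$ for $j\ge1$. Orienting all edges toward $v_J$ gives $h(G)\ge h$ by Lemma 3.1. The graph $H$ has two edges: $v_0v_J$ of weight $1$, and $zv_1$ of weight $\varepsilon\beta$.

The resistance $\mathcal R$ of the path exceeds $\beta$, and so
$$x^TL_Gx\ge\frac{(x_{v_0}-x_{v_J})^2}{\mathcal R}+\varepsilon(x_z-x_{v_1})^2\ge\frac{x^TL_Hx}{\mathcal R}.$$
Equality holds exactly when $x$ is an electrical potential along the path and $x_z=x_{v_1}$. A minimizer is therefore strictly monotone along the path, with its two extremes attained only at $v_0$ and $v_J$.

Every sweep cut separates these two vertices, so $\phi(S)\ge(1-\varepsilon)/(1+\varepsilon\beta)$. On the other hand, $\phi(\{z\})=1/\beta$. The resulting lower bound on the ratio tends to $\beta>1/(2h)$ as $\varepsilon\to0$. ∎

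## 8 Final Remarks

Under the assumptions of Corollary 6.2, we have located the approximability of 2-way constrained clustering at conductance $h$ in an interval of length $3.5$. If the promise is instead $\phi(G,K)\ge h$, the lower bound is unchanged and the algorithms apply with $h/2$. The leading constant for that parameter thus lies between $\kappa$ and $\sqrt2\kappa$.

Two further questions remain. Our reduction uses the cuts that an algorithm returns, so it does not cover algorithms that only estimate $\phi(G,H)$. For $k>2$ we have proved only the lower bound, and the optimal dependence on $k$ is not determined here.

## 9 Proof of the Lower Bound

Since $r_0$ is continuous, we may increase $h$ slightly and assume that it is rational. Put
$$\rho=\sqrt q,\qquad c=\frac2\pi\arccos\rho.$$
Then $r_0(h)=c/h$ and $(1-q)/(1+q)=h$.

### 9.1 Two analytic lemmas

For $p\in(0,1/2]$, let $\mu_p$ be the law of a set $X\subseteq[R]$ that contains each element independently with probability $p$. A *thinning* of $X$ keeps each of its elements independently with probability $q$, and so has law $\mu_{pq}$.

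We expand functions in the orthonormal basis $\chi_I(X)=\prod_{i\in I}(\mathbf 1[i\in X]-p)/\sqrt{p(1-p)}$, and write
$$\mathrm{Inf}_i^{\le\Delta}(f)=\sum_{I\ni i,\ |I|\le\Delta}\hat f(I)^2.$$
Call $f$ *$(\tau,\Delta)$-regular* if this is at most $\tau$ for every $i$.

Let $N_1,N_2$ be standard Gaussians with correlation $\rho$. Define $\Gamma_\rho(\alpha)=\Pr[N_1\le s,\ N_2\le s]$, where $s$ is chosen so that $\Pr[N_1\le s]=\alpha$. We use the following published result.

**Majority Is Stablest** [MOO10, Theorem 4.4]. *For all $p\in(0,1/2]$, $\rho\in[0,1)$ and $\varepsilon>0$ there are $\tau>0$ and $\Delta$, independent of $R$, such that every $f:2^{[R]}\to[0,1]$ that is $(\tau,\Delta)$-regular under $\mu_p$ satisfies*
$$\sum_I\rho^{|I|}\hat f(I)^2\le\Gamma_\rho(\mathbb Ef)+\varepsilon.$$

Decreasing $\tau$ and increasing $\Delta$ preserves the statement. One pair $(\tau,\Delta)$ therefore serves any finite set of biases.

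**Lemma 9.1.** *For $\alpha\in[0,1]$ we have $\Gamma_\rho(\alpha)-\alpha^2\le(1-c)(\alpha-\alpha^2)$.*

**Proof.** The cases $\alpha\in\{0,1\}$ are trivial. Otherwise, the derivative of $\Gamma_\rho(\alpha)$ in $\rho$ is the joint Gaussian density at $(s,s)$. Hence
$$\frac{d}{d\theta}\Gamma_{\cos\theta}(\alpha)=-\frac1{2\pi}\exp\Big(-\frac{s^2}{1+\cos\theta}\Big).$$
This is nondecreasing on $(0,\pi/2)$, so $\Gamma_{\cos\theta}(\alpha)$ is convex in $\theta$. It equals $\alpha$ at $0$ and $\alpha^2$ at $\pi/2$. At $\theta=c\pi/2$ it is thus at most $(1-c)\alpha+c\alpha^2$. ∎

**Lemma 9.2.** *Let $X\sim\mu_p$ and let $Y$ be a thinning of $X$. Take $(\tau,\Delta)$ as above for $\rho$, $\varepsilon$ and the biases $p$ and $pq$. Let $f,g$ be $[0,1]$-valued and $(\tau,\Delta)$-regular under $\mu_p$ and $\mu_{pq}$ respectively, with means $\alpha,\beta$. Then*
$$\alpha+\beta-2\,\mathbb E[f(X)g(Y)]\ \ge\ c\,(\alpha+\beta-2\alpha\beta)-2\varepsilon.$$

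**Proof.** The pairs $(\mathbf 1[i\in X],\mathbf 1[i\in Y])$ are independent, and each has correlation
$$\rho'=\sqrt{\frac{q(1-p)}{1-pq}}\le\rho.$$
Expanding each function in its own basis gives
$$\begin{aligned}2\,\mathbb E[f(X)g(Y)]-2\alpha\beta&=2\sum_{I\ne\emptyset}(\rho')^{|I|}\hat f(I)\hat g(I)\\&\le\sum_{I\neq\emptyset}\rho^{|I|}\big(\hat f(I)^2+\hat g(I)^2\big)\\&\le(1-c)(\alpha-\alpha^2+\beta-\beta^2)+2\varepsilon\\&\le(1-c)(\alpha+\beta-2\alpha\beta)+2\varepsilon.\end{aligned}$$
The third line uses Majority Is Stablest and Lemma 9.1. Subtracting both sides from $\alpha+\beta-2\alpha\beta$ proves the claim. ∎

### 9.2 The instance

The construction has two parameters, a rational $p\in(0,1/2]$ and an integer $J\ge1$. They will depend only on $h$ and $r$. Put
$$p_j=pq^j\quad(0\le j\le J),\qquad W=\sum_{j=0}^{J-1}\frac1{p_j}.$$

Given a unique game, let $V$ consist of a root $o$ and all triples $(b,j,X)$ with $b\in B$, $0\le j\le J$ and $X\subseteq[R]$. We call $j$ the *level*. For $j<J$, consider the following experiment.

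1. Pick $a\in A$ with probability proportional to its degree. Pick independent uniform edges $e=(a,b)$ and $e'=(a,b')$ at $a$.
2. Independently, pick $X\sim\mu_{p_j}$. In the *must-link version*, let $Y$ be a thinning of $X$. In the *cannot-link version*, let $Y\sim\mu_{p_{j+1}}$ be independent of everything else.
3. Output the pair of vertices $(b,j,\pi_e(X))$ and $(b',j+1,\pi_{e'}(Y))$.

A pair between levels $j$ and $j+1$ gets weight in $G$ equal to $1/p_j$ times its probability in the must-link version. Its weight in $H$ is defined in the same way from the cannot-link version.

For $v=(b,j,X)$ put
$$m(v)=\frac{\deg(b)}{|E|}\,\mu_{p_j}(X).$$
This is a probability distribution on each level. To complete $G$, join each vertex $v$ of level $J$ to $o$ with weight $m(v)/p_J$. For fixed $R$ the construction takes polynomial time.

**Lemma 9.3.** *For every unique game, $G$ is connected and $h(G)\ge h$.*

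**Proof.** Each of $e,e'$ is uniform in $E$, and the biased measures are invariant under permutations. Both output vertices therefore have distribution $m$ on their levels.

Orient the edges from level $j$ to level $j+1$, and from level $J$ to $o$. A vertex $v$ of level $j$ has $out(v)=m(v)/p_j>0$, so it has a path to $o$. If $j=0$, then $in(v)=0$. Otherwise $in(v)=m(v)/p_{j-1}=q\cdot out(v)$. Now apply Lemma 3.1. ∎

**Lemma 9.4.** *If the game has value at least $1-\eta$, some cut $T$ satisfies*
$$cut_G(T)\le J(1-q)+1+2\eta W,\qquad cut_H(T)\ge J(1+q-2p)-2\eta W.$$

**Proof.** Take an optimal labeling $\sigma$ and let $T=\{(b,j,X):\sigma(b)\in X\}$. With probability at least $1-2\eta$, both $e$ and $e'$ are satisfied. In that case the output pair is separated exactly when $\sigma(a)$ lies in just one of $X,Y$.

In the must-link version this has probability $p_j(1-q)$. In the cannot-link version it has probability
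$$p_j+p_{j+1}-2p_jp_{j+1}\ge p_j(1+q-2p).$$
Unsatisfied edges change either probability by at most $2\eta$. Multiply by $1/p_j$ and sum over $j<J$. Finally, $T$ has $m$-measure $p_J$ on level $J$, so the root edges contribute exactly $1$ to $cut_G(T)$. ∎

**Lemma 9.5.** *For every $\xi>0$ there is $\eta_0>0$, depending only on $h,p,J,\xi$, with the following property. If the game has value at most $\eta_0$, then every $S\subseteq V$ satisfies*
$$cut_G(S)\ge c\cdot cut_H(S)-\xi.$$

**Proof.** Let $\varepsilon=\xi/(4W)$, and take $(\tau,\Delta)$ for $\rho$, $\varepsilon$ and the biases $p_0,\dots,p_J$. Define
$$F_{b,j}(X)=\mathbf 1[(b,j,X)\in S],\qquad f_{a,j}(X)=\mathbb E_{e=(a,b)}\,F_{b,j}(\pi_e(X)),$$
where $e$ is a uniform edge at $a$. Call $a$ *bad at level $j$* if $f_{a,j}$ is not $(\tau,\Delta)$-regular under $\mu_{p_j}$.

*Few vertices are bad.* Fix $j$. Label each bad $a$ by an index $i$ with $\mathrm{Inf}_i^{\le\Delta}(f_{a,j})>\tau$. Label each $b$ by a uniform element of the list
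$$\{i:\ \mathrm{Inf}_i^{\le\Delta}(F_{b,j})\ge\tau/2\}$$
if this list is nonempty. Label all other vertices arbitrarily. The influences $\mathrm{Inf}_i^{\le\Delta}(F_{b,j})$ sum to at most $\Delta$, so each list has at most $2\Delta/\tau$ elements.

If $a$ is bad and has label $i$, convexity gives
$$\mathbb E_{e=(a,b)}\,\mathrm{Inf}_{\pi_e(i)}^{\le\Delta}(F_{b,j})>\tau.$$
Influences are at most $1$. Hence, for at least a $\tau/2$ fraction of the edges at $a$, the index $\pi_e(i)$ is in the list of $b$. The expected fraction of satisfied edges is thus at least $\Pr[a\text{ is bad at level }j]\cdot\tau^2/(4\Delta)$, and so
$$\Pr[a\text{ is bad at level }j]\le4\Delta\eta_0/\tau^2.$$

*The two cuts.* Condition the experiment for level $j$ on $a$. Write $f=f_{a,j}$ and $g=f_{a,j+1}$, with means $\alpha,\beta$. Since $e$ and $e'$ are independent, the probabilities that $S$ separates the output pair in the two versions are
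$$P_G=\alpha+\beta-2\,\mathbb E[f(X)g(Y)],\qquad P_H=\alpha+\beta-2\alpha\beta,$$
where $Y$ is a thinning of $X$.

If $a$ is bad at neither level, Lemma 9.2 gives $P_G-cP_H\ge-2\varepsilon$. In all cases $P_G-cP_H\ge-1$. Average over $a$, multiply by $1/p_j$, and sum over $j$. The root edges only add to $cut_G(S)$, so
$$cut_G(S)-c\cdot cut_H(S)\ge-W\big(2\varepsilon+8\Delta\eta_0/\tau^2\big).$$
The choice $\eta_0=\xi\tau^2/(16\Delta W)$ proves the lemma. ∎

### 9.3 Proof of Theorem 6.1

The additive error in Lemma 9.5 leaves room for good cuts of tiny weight. We deal with them by accumulating cuts until their total weight is substantial. Only $H$ changes in this process, so the conductance promise always holds.

**Parameters.** Since $rh<c$, we can fix a rational $t>0$ with $rh<t<c$. Since $(1-q)/(1+q)=h$, we can then choose $p$ small and $J$ large so that
$$J(1+q-2p)>2\qquad\text{and}\qquad r\cdot\frac{J(1-q)+2}{J(1+q-2p)-2}\le t.\tag{3}$$
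Apply Lemma 9.5 with $\xi=(c-t)/4$, and put $\eta=\min\{\eta_0,1/(2W)\}$. None of these choices depends on $R$. By the conjecture, we can now fix $R$ so that $\mathrm{UG}(\eta,R)$ is NP-hard.

**The procedure.** Given a game, build $(G,H)$ and set $H_1=H$. In round $i$:

1. If $H_i$ has no edges, reject. Otherwise run the $r$-approximation on $(G,H_i)$ to obtain a cut $S_i$.
2. If $cut_G(S_i)>t\cdot cut_{H_i}(S_i)$, reject.
3. Delete from $H_i$ all edges crossing $S_i$, giving $H_{i+1}$. If the total weight deleted so far is at least $1$, accept.

Every call meets the promise, by Lemma 9.3. Since $G$ is connected, each round that passes step 2 deletes an edge. There are therefore polynomially many rounds.

**Games of value at least $1-\eta$ are accepted.** Take $T$ from Lemma 9.4. At the start of any round the deleted weight is less than $1$, and $2\eta W\le1$. Hence
$$cut_G(T)\le J(1-q)+2,\qquad cut_{H_i}(T)\ge J(1+q-2p)-2>0.$$
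By (3), $r\,\phi(G,H_i)\le t$. The procedure never rejects, so it accepts.

**Games of value at most $\eta$ are rejected.** Suppose that the procedure accepts with cuts $S_1,\dots,S_n$ and total deleted weight $\omega\ge1$. Step 2 gives $\sum_icut_G(S_i)\le t\omega$.

Let $S$ be the symmetric difference of a uniformly random subfamily of the $S_i$. An edge that crosses at least one $S_i$ crosses $S$ with probability exactly $1/2$, and no other edge crosses $S$. Therefore
$$\mathbb E\,cut_H(S)=\omega/2,\qquad \mathbb E\,cut_G(S)\le t\omega/2.$$
Taking expectations in Lemma 9.5 gives $(c-t)\omega/2\le\xi=(c-t)/4$. This contradicts $\omega\ge1$.

The procedure thus decides $\mathrm{UG}(\eta,R)$ in polynomial time. If the approximation algorithm is randomized, we repeat each call enough times that all calls succeed with probability at least $2/3$. This proves the theorem for $k=2$.

**More clusters.** For $k\ge3$ we simulate each call on $(G,H_i)$ by a $k$-way call. Attach new leaves $z_1,\dots,z_{k-2}$ to $o$. Give each new edge weight $1$ in $G$ and weight $N$ in $H_i$, where $N$ is the total weight of $H$ divided by the least edge weight of the original $G$. Then $1/N\le\phi(G,H_i)$. Orienting the new edges toward $o$ shows, by Lemma 3.1, that the conductance is still at least $h$.

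Let $T$ be an optimal cut of $(G,H_i)$ that avoids $o$. Consider the partition into $T$, the $k-2$ leaves, and the rest. Its parts have ratios
$$\phi(G,H_i),\qquad\frac1N,\qquad\frac{cut_G(T)+k-2}{cut_{H_i}(T)+(k-2)N},$$
all of which are at most $\phi(G,H_i)$. A $k$-way $r$-approximation therefore returns $k$ disjoint nonempty clusters, each of ratio at most $r\,\phi(G,H_i)$.

One of these clusters avoids the $k-1$ vertices $o,z_1,\dots,z_{k-2}$. It is a cut of the original instance with the same ratio, and we use it as $S_i$. ∎
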